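# Efficient estimation with accurate surrogate outcomes and the Wasserstein–Fisher–Rao information

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of $\beta$ in a correctly specified regular model $f(y|x,\beta)$. The outcome is missing at random and is observed for about $m$ of $N$ units, with selection probabilities of a common order. A surrogate with unspecified law is observed for all units. The efficient estimating function is then defined by an integral equation. We find the limit of the resulting information when $f$ is a positive continuous density and the surrogate has an error of scale $\tau\to0$ with a positive continuous density and bounded fourth moments. The limit is the Wasserstein–Fisher–Rao information of the model at length scale $\ell=\tau(N/m)^{1/2}$, and it involves the error law only through its covariance. We construct an estimator that attains it without a model for the surrogate. These results need a Poincaré inequality when $\ell$ is unbounded. When $\ell$ is bounded we also prove a matching local minimax bound. Augmenting the likelihood score, even optimally, can give a slower rate of convergence. Finally, for outcomes missing completely at random, we show that the information gained from conditionally independent surrogates is superadditive.

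*Keywords*: Estimating equations; Missing values; Optimal transport; Semiparametric efficiency; Surrogate outcome

## 1. Introduction

Many studies record a cheap substitute for the outcome on every unit and the outcome itself on only a few. The substitute may be an assay, an administrative record or the output of a prediction algorithm. The more accurate it is, the fewer units are validated. We ask how much information such a study contains and which estimating equation extracts it.

Let $Y\in\mathbb R^d$ be the outcome, $X$ the covariate and $S$ the surrogate, all Euclidean, and write $V=(S,X)$. The density of $Y$ given $X$ is $f(y|x,\beta)$, with true value $\beta_0\in\mathbb R^p$, score $U$ and Fisher information $I_{\rm F}=E(UU^{\rm T})$. Nothing is specified about the law of $S$ given $(Y,X)$. We observe $N$ independent copies of $(V,\delta,\delta Y)$, where
$$P(\delta=1|Y,V)=w(V).$$
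Put $W=E(w)$, $m=NW$ and $U_b=b^{\rm T}U$.

Any square integrable functions $h(Y,X)$ and $\psi(V)$ give the unbiased estimating function
$$\psi(V)+\frac{\delta}{w(V)}\{h(Y,X)-\psi(V)\}-E_\beta(h|X),\tag{1}$$
whose variance is
$$Q(h,\psi)=E\{\operatorname{var}(h|X)\}+E\{(w^{-1}-1)(h-\psi)^2\}.$$
Most methods take $h=U$ and concentrate on $\psi$. Chen, Leung and Qin (2008) showed that empirical likelihood weighting protects against a poor choice of $\psi$. Their benchmark is the smallest covariance in the class generated by $U$,
$$\Sigma_U=I_{\rm F}^{-1}\big[I_{\rm F}+E\{(w^{-1}-1)\operatorname{var}(U|V)\}\big]I_{\rm F}^{-1}.\tag{2}$$
Prediction-powered inference (Angelopoulos *et al.*, 2023) and its efficiency theory (Ji *et al.*, 2025; Lee and Kim, 2026) also keep the complete-data estimating function fixed.

When the density is correctly specified, $h$ may be chosen as well. By the theory of Robins *et al.* (1994), the semiparametric information $J$ in one observation satisfies
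$$b^{\rm T}Jb=\sup_{h,\psi}\{2E(hU_b)-Q(h,\psi)\},\tag{3}$$
whether or not $w$ is known. The maximizer has $\psi=E(h|V)$, and $h$ solves
$$E\{h/w-(w^{-1}-1)E(h|V)\mid Y,X\}=U_b.\tag{4}$$
This equation involves the whole law of the surrogate, and Chen, Leung and Qin (2008) regarded equations of this kind as impractical in general. Closed forms are known in special models, notably for conditional means (Chen and Breslow, 2004; Yu and Nan, 2006).

We determine $J$ when $S=Y+\tau\varepsilon$ and $\tau\to0$. The error may be biased and may depend on both $Y$ and $X$. Under the regularity and positivity conditions of Appendix A, $J$ is asymptotically the Riemannian metric that the Wasserstein–Fisher–Rao distance induces on the model. This distance, which combines optimal transport with reweighting, is due to Kondratyev *et al.* (2016), Chizat *et al.* (2018) and Liero *et al.* (2018). The Fisher information is recovered when $N\tau^2/m\to0$. Otherwise the score is in general the wrong function to augment, and the loss can be unbounded.

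Several ingredients have precedents. Li and Zhao (2023) introduced the Wasserstein information matrix. Amari and Matsuda (2024) and García Trillos *et al.* (2025) related it to the sensitivity of an estimator to small additive noise. Here it appears as a bound on ordinary sampling variance, which to our knowledge is new. Small error expansions are classical (Chesher, 1991), and our main limit is akin to the limits of non-local energies in Bourgain *et al.* (2001) and Ponce (2004). Our estimator uses the regularized method of moments of Carrasco and Florens (2000).

Section 2 describes the estimator and Section 3 gives the main results. Section 4 compares efficiencies in linear regression, and Section 5 treats several surrogates. Section 6 discusses limitations. The conditions and proofs are in Appendix A.

## 2. Method proposed

If $S=Y+\tau\varepsilon$ and $h$ is smooth, then $h(S,X)-h(Y,X)\approx\tau\varepsilon^{\rm T}\nabla h$, where $\nabla$ is the gradient in $y$. The average of function (1) therefore has one variance component of order $E(h^2)/N$ and another of order $\tau^2E|\nabla h|^2/m$. The score is optimal for the first component but may be steep. We let the data balance the two.

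Choose smooth compactly supported functions $\phi_j(y,x)$ and $\chi_j(v)$, $j\ge1$. The span of each sequence must approximate every smooth compactly supported function uniformly, together with its first derivatives. Rescale the $j$th functions so that they and their gradients are bounded by $1/j$. Let $\Phi$ and $\Psi$ be the vectors of the first $q$ functions, where $q\to\infty$ at any rate.

Let $\hat Y=\hat Y(V)$ be a given prediction of $Y$. For an accurate surrogate we take $\hat Y=S$. Put $\zeta=\min(|Y-\hat Y|,1)$, $\sigma^2=E(\zeta^2)$ and $M(x,\beta)=E_\beta(\Phi|X=x)$. Define
$$G(\beta)=\begin{pmatrix}\Phi(\hat Y,X)+(\delta/w)\{\Phi(Y,X)-\Phi(\hat Y,X)\}-M(X,\beta)\\ \sigma(1-\delta/w)\Psi(V)\end{pmatrix}.$$
For $\alpha=(\alpha_1,\alpha_2)$, the combination $\alpha^{\rm T}G$ is function (1) with
$$h_\alpha=\alpha_1^{\rm T}\Phi,\qquad\psi_\alpha=h_\alpha(\hat Y,X)+\sigma\alpha_2^{\rm T}\Psi.$$
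The second block of $G$ plays the part of the constraints of Chen, Leung and Qin (2008). The first block allows the outcome to be transformed too.

Let $\hat w$ and $\tilde\beta$ be preliminary estimates, such as a parametric fit of $w$ and the inverse-weighted estimator. Put $\hat m=\sum\delta_i$ and $\hat\sigma^2=N^{-1}\sum\delta_i\zeta_i^2/\hat w_i$. Let $\hat G_i$ be $G$ for unit $i$, computed with $\hat w$ and $\hat\sigma$. Set
$$\hat\Sigma=\frac1N\sum_i\hat G_i(\tilde\beta)\hat G_i(\tilde\beta)^{\rm T},\qquad\hat D=-\frac1N\sum_i\frac{\partial\hat G_i(\tilde\beta)}{\partial\beta^{\rm T}},$$
$$\hat B=\{\hat\Sigma+\hat m^{-1/5}(1+N\hat\sigma^2/\hat m)I_{2q}\}^{-1}\hat D.$$
The estimator $\hat\beta$ is the root of
$$\hat B^{\rm T}\sum_{i=1}^N\hat G_i(\beta)=0\tag{5}$$
within distance $\hat m^{-1/3}$ of $\tilde\beta$. If there is no unique such root, put $\hat\beta=\tilde\beta$. The information is estimated by $\hat J=\hat D^{\rm T}\hat B$.

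## 3. Main results

The law $P$ of the data may change with $N$. We assume that $m\to\infty$ and that $w/W$ tends to a function $\omega$ bounded away from 0 and $\infty$. Condition 3A of Appendix A describes a fixed surrogate, and condition 3B an accurate surrogate $S=Y+\tau\varepsilon$ with $E|\varepsilon|^2=1$.

For an accurate surrogate, put $\ell^2=N\tau^2/m$, $A=\operatorname{cov}(\varepsilon|Y,X)$ and $\omega=\omega(Y,X)$. Define the matrix $\mathcal I(\ell)$ by
$$b^{\rm T}\mathcal I(\ell)b=\sup_{h\in H}\{2E(hU_b)-E(h^2)-\ell^2\mathcal E(h)\},\qquad\mathcal E(h)=E(\nabla h^{\rm T}A\nabla h/\omega).\tag{6}$$
Here $H$ consists of the square integrable functions $h(Y,X)$ with a square integrable weak gradient in $y$.

*Theorem 1.* Under conditions 1, 2 and 3B, $J^{-1}\mathcal I(\ell)\to I_p$. Moreover,
$$Nb^{\rm T}\mathcal I(\ell)b=\min_{r,v}\Big\{N\,E(r^2)+\frac m{\tau^2}E(\omega\,v^{\rm T}A^{-1}v)\Big\},\tag{7}$$
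where the minimum is over square integrable $r(y,x)$ and vector fields $v(y,x)$ that satisfy, in the weak sense,
$$fU_b+\operatorname{div}(fv)=fr.\tag{8}$$
The maximizer in definition (6) is the weak solution of
$$h-\ell^2f^{-1}\operatorname{div}(f\omega^{-1}A\nabla h)=U_b.\tag{9}$$

Expressions (7) and (8) define the Wasserstein–Fisher–Rao metric with ground metric $\omega A^{-1}$. They also explain the result. A change in $\beta$ can be produced by reweighting units at rate $r$, which all $N$ surrogates reveal. It can also be produced by moving outcomes with velocity $v$ while the surrogates stay fixed, which only the $m$ validated units reveal, at resolution $\tau$. The least favourable direction is the cheapest combination of the two.

The differential equation (9) takes the place of the integral equation (4). Neither the bias of the error nor the shape of its density appears in it.

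To state efficiency in a locally uniform sense, let $\mathcal N(R)$ be the following set of laws. They have the same $w$ and the same law of $X$ as $P$, and their parameter satisfies $|\beta-\beta_0|\le RN^{-1/2}$. Their conditional law of $S$ given $(Y,X)$ has a density within $Rm^{-1/2}$ of 1 relative to that under $P$.

*Theorem 2.* Assume conditions 1, 2 and 4, and either condition 3A or condition 3B. Fix $R$. Under any sequence of laws in $\mathcal N(R)$, with parameters $\beta_N$,
$$(NJ)^{1/2}(\hat\beta-\beta_N)\xrightarrow{\rm d}N(0,I_p),\qquad J^{-1}\hat J\xrightarrow{\rm p}I_p.$$

Thus one estimator attains the full bound (3) in both settings, with no working model for the surrogate. For a fixed surrogate this is in line with known results on growing sets of moment conditions. For an accurate surrogate the theorem imposes no relationship between $\tau$, $m$ and $N$, provided that the Poincaré inequality holds when $\ell$ is unbounded.

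The classical optimality of $J$ concerns a fixed law. The next result shows that the bound remains valid when $\tau$ and $W$ change with $N$.

*Theorem 3.* Assume conditions 1, 2 and 3B, and let $\ell\to\ell_0<\infty$. Let $l$ be a bounded, continuous, even loss function that is non-decreasing on $[0,\infty)$. For every $\gamma\in\mathbb R^p$ and all estimators $T_N$, even those that use the true $w$,
$$\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{P'\in\mathcal N(R)}E_{P'}\,l\big[N^{1/2}\{T_N-\gamma^{\rm T}\beta(P')\}\big]\ge E\,l(Z),$$
where $Z\sim N\{0,\gamma^{\rm T}\mathcal I(\ell_0)^{-1}\gamma\}$. Under condition 4, equality holds for $T_N=\gamma^{\rm T}\hat\beta$.

## 4. Efficiency comparisons

Let $Y=X^{\rm T}\beta+\eta$, where $X$ is bounded and $\eta$ is independent of $X$ with a known, positive, log-concave density. Write $u$ for the location score of $\eta$ and $i_{\rm F}=E(u^2)$. Assume conditions 1, 2 and 3B, with constant $w$ and $A=1$. By linearity of equation (9), $\mathcal I(\ell)=i(\ell)E(XX^{\rm T})$, where
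$$i(\ell)=\sup_h\big[2E\{h'(\eta)\}-E\{h(\eta)^2\}-\ell^2E\{h'(\eta)^2\}\big].$$
Since $E(h')=E(hu)$, its square is at most both $i_{\rm F}E(h^2)$ and $E(h'^2)$. These inequalities and the choice of a linear $h$ give
$$i_{\rm F}^{-1}+\ell^2\le i(\ell)^{-1}\le\operatorname{var}(\eta)+\ell^2.$$
The upper bound is the asymptotic variance factor of the least squares regression of $S+\delta(Y-S)/w$ on $X$. Hence *least squares is efficient as $\ell\to\infty$ for every such error density*.

The score does not have this property. The weak limit argument in lemma 2, applied with $h=U_b$, gives
$$\liminf\tau^{-2}E\{\operatorname{var}(U_b|V)\}\ge E(b^{\rm T}X)^2\,E(u'^2),$$
where $E(u'^2)=\infty$ if $u\notin H$. So the limiting efficiency of bound (2) as $\ell\to\infty$ is at most $i_{\rm F}^2/E(u'^2)$. This is below 1 unless $\eta$ is normal, and it equals $5/6$ for logistic errors.

For the Laplace density $\frac12\exp(-|\eta|)$, the solution of equation (9) is
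$$h=b^{\rm T}X\operatorname{sgn}(\eta)\{1-\exp(-\kappa|\eta|)\},\qquad\ell^2\kappa(\kappa+1)=1,\quad\kappa>0.$$
It follows that
$$i(\ell)^{-1}=1+\kappa^{-1}=1+\ell^2/2+\ell(1+\ell^2/4)^{1/2}.\tag{10}$$

For the score $X\operatorname{sgn}(\eta)$, use the lower bound on the density of $\varepsilon$ in condition 3B. Given $X$, there is an interval of values of $S$, with length proportional to $\tau$, on which the subdensities of $S$ for $\eta>0$ and for $\eta<0$ both exceed a positive constant. Thus $E[\operatorname{var}\{\operatorname{sgn}(\eta)|V\}|X]\ge c\tau$, and the variance factor in bound (2) is at least $1+c\ell^2/\tau$.

For example, let $m=N^{1/2}$ and $\tau=N^{-1/4}$. Then $\hat\beta$ has standard error of order $N^{-1/2}$, whereas bound (2) allows no better than order $N^{-3/8}$. Table 1 evaluates the limiting formulae.

**Table 1.** Limiting variance factors for Laplace errors as $\tau\to0$

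| Method | $\ell=0.5$ | $\ell=1$ | $\ell=2$ | $\ell=4$ |
|---|---|---|---|---|
| Proposed estimator, equation (10) | 1.64 | 2.62 | 5.83 | 17.94 |
| Augmented least squares | 2.25 | 3.00 | 6.00 | 18.00 |
| Optimally augmented score | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

## 5. Application to several surrogates

Accuracy can also come from combining weak surrogates, such as the reports of several raters. The same geometry then arises with no smoothness assumptions on the surrogates. In this section $Y$ and $S$ take values in arbitrary spaces, and $w=m/(m+n)$ is constant. Let
$$\Gamma(S;n)=(m+n)J-mI_{\rm F}$$
be the information gained over a complete-case analysis from $n$ unvalidated units.

Let $S_1,S_2,\ldots$ be conditionally independent draws from $g=g(\cdot|Y,X)$. A symmetric square integrable kernel $\varphi(S_1,\ldots,S_j,X)$ defines a polynomial in $g$, namely $h=\int\varphi\,{\rm d}g^{\otimes j}$. The squared length of its gradient in the Fisher–Rao metric on probability measures is
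$$\|\nabla h\|^2=j^2\operatorname{var}\{E(\varphi|S_1,Y,X)\mid Y,X\}.$$

*Theorem 4.* Let $w$ be constant, let $U$ be square integrable, and keep $m$ fixed.

(a) If $S_1$ and $S_2$ are independent given $(Y,X)$, with possibly different laws, then in the order of non-negative definite matrices
$$\Gamma(S_1,S_2;n_1+n_2)\ge\Gamma(S_1;n_1)+\Gamma(S_2;n_2).$$

(b) For conditionally independent draws from $g$, the matrix $k^{-1}\Gamma(S_1,\ldots,S_k;kn)$ is non-decreasing in $k$. Its quadratic form at $b$ converges to
$$\sup_h\{2E(hU_b)-E(h^2)/n-E\|\nabla h\|^2/m\},\tag{11}$$
where the supremum is over polynomials.

Expression (11) has the form (6), with each outcome represented by the law of its surrogate. Letting $n\to\infty$ shows that $k$ readings give at least $k$ times the gain from one reading. The class generated by the score lacks this property. For Laplace errors and readings with additive normal errors, Section 4 with $\tau=k^{-1/2}$ shows that its information is $O(mk^{1/2})$, however large $n$ is.

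The proof of part (b) uses Hoeffding's variance inequality, as Madiman and Barron (2007) did for the monotonicity of entropy in the central limit theorem.

## 6. Concluding remarks

In the setting of condition 3B, the quantity $N\tau^2/m$ decides how the data should be analysed. When it is small, the information is nearly that of $N$ complete observations. When it is large, the information is governed by transport, and smooth estimating functions can be much better than the score.

The results have three limitations.

(a) Any gain over bound (2) relies on a correct density $f$.

(b) Some assumption on the error density is essential. If $S$ is $Y$ rounded to a fine grid, the choice $h=\psi=E(U_b|V)$ shows that $J\to I_{\rm F}$ for every $W$.

(c) For unbounded $\ell$ we have identified and attained the classical bound $J$, but we have not proved the analogue of theorem 3.

## Appendix A

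Throughout, $c$ and $C$ are positive constants that do not depend on $N$ or $q$.

*Condition 1.* The law $\mu$ of $X$ and the family $f$ are fixed, $\beta_0$ is an interior point and $I_{\rm F}$ is non-singular. Near $\beta_0$, $f_\beta$ is absolutely continuous with respect to $f_{\beta_0}$, and
$$f_\beta/f_{\beta_0}-1-(\beta-\beta_0)^{\rm T}U=o(|\beta-\beta_0|)\quad\text{in }L^2.$$
The map $\beta\mapsto f(\cdot|x,\beta)$ is differentiable in $L^1$ near $\beta_0$. Its derivative has norm and Lipschitz constant at most $L(x)$, where $E\{L(X)^2\}<\infty$.

*Condition 2.* We have $m\to\infty$, $w\le1-c$ and $w/W\to\omega$ uniformly, where $c\le\omega\le C$.

*Condition 3A.* The law of $(Y,S,X)$ and the function $\hat Y$ are fixed, and $\sigma>0$. If $\liminf W=0$, then also $E\operatorname{var}(h|X)\le CE\operatorname{var}(h|V)$ for all $h(Y,X)\in L^2$.

*Condition 3B.* We have $\hat Y=S=Y+\tau\varepsilon$ with $\tau\to0$. The law of $(Y,\varepsilon,X)$ is fixed and satisfies the following.

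(a) For each $x$, $f(\cdot|x,\beta_0)$ is a positive continuous density on $\mathbb R^d$, and $\omega(\cdot,x)$ is continuous.

(b) The error takes values in a connected open set $\Omega$. For each $x$, its density $e(\varepsilon|y,x)$ is positive and continuous on $\mathbb R^d\times\Omega$. Also, $e\ge c$ for $\varepsilon$ in a fixed ball, $E|\varepsilon|^2=1$ and $E(|\varepsilon|^4|Y,X)\le C$.

(c) If $\ell$ is unbounded, then $\operatorname{var}(h|X)\le CE(|\nabla h|^2|X)$ for all $h$ that are smooth in $y$.

Part (c) holds for log-concave densities with bounded covariance matrices (Bobkov, 1999).

*Condition 4.* Under the laws considered, $\tilde\beta-\beta_0=O_p(m^{-1/2})$ and, uniformly in $v$,
$$w(v)/\hat w(v)-1=\rho(v)^{\rm T}\vartheta+O_p(m^{-1}).$$
Here $\vartheta=O_p(m^{-1/2})$, and $\rho$ is a uniformly bounded non-random vector of fixed dimension. This is the usual expansion for a parametric fit with bounded regressors, and it allows $\hat w=w$.

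Under condition 3B, fix a smooth probability density $\kappa(\varepsilon)$ supported in the ball of part (b). That part implies $cI_d\le A\le CI_d$.

Let $\mathcal Z$ be the linear span of the fields $1_{\mathcal X}(x)z(y,\varepsilon)$, where $z\in C_{\rm c}^\infty(\mathbb R^d\times\Omega;\mathbb R^d)$ and $fe$ is bounded below on $\operatorname{supp}(z)\times\mathcal X$. For $z\in\mathcal Z$, the functions
$$\xi_z=\frac{\operatorname{div}_\varepsilon z}{fe},\qquad\xi_z^*=\frac{\operatorname{div}_yz}{fe}$$
are bounded. The divergences in $\varepsilon$ of $z(y,\varepsilon)$ and of $z(s-\tau\varepsilon,\varepsilon)$ both integrate to 0. Therefore
$$E(\xi_z|Y,X)=0,\qquad E(\xi_z|V)=\tau E(\xi_z^*|V).\tag{12}$$

*Lemma 1.* Assume condition 3B.

(a) Smooth compactly supported functions of $(y,x)$ are dense in $H$.

(b) Suppose that $h(Y,X)$ and $\Delta(Y,\varepsilon,X)$ are square integrable, and that $E(\Delta\xi_z)=E(h\xi_z^*)$ for all $z\in\mathcal Z$. Then $h\in H$ and $E(\Delta^2/\omega)\ge\mathcal E(h)$.

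*Proof.* (a) Multiply $h$ by a slowly varying cut-off in $y$ and by an indicator in $x$. We may then assume that $h$ has bounded support in $y$, and that $f$ lies between two positive constants on a larger ball for all relevant $x$. On that set the norm of $H$ is equivalent to the unweighted Sobolev norm integrated against $\mu$. Hence $h$ is approximated by finite sums $\sum1_{\mathcal X_j}(x)h_j(y)$ with $h_j\in C_{\rm c}^\infty$. Finally, approximate each indicator in $L^2(\mu)$ by a smooth compactly supported function.

(b) Vary $\mathcal X$ and use a countable dense family of fields $z$. For $\mu$-almost every $x$ we obtain $\nabla_\varepsilon\Delta=\nabla_yh$, as distributions on $\mathbb R^d\times\Omega$. Testing against $\kappa(\varepsilon)$ gives
$$\nabla h=-\int\Delta\,\nabla\kappa\,{\rm d}\varepsilon,$$
which is square integrable because $e\ge c$ on the support of $\kappa$. As $\Omega$ is connected, $\Delta-\varepsilon^{\rm T}\nabla h$ does not depend on $\varepsilon$. So $E(\Delta^2|Y,X)\ge\operatorname{var}(\Delta|Y,X)=\nabla h^{\rm T}A\nabla h$. ∎

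Put $\nu=1+\sigma^2/W$. Rescaling in equation (3) gives
$$\nu\,b^{\rm T}Jb=\sup_{h,\psi}\{2E(hU_b)-Q(h,\psi)/\nu\}.\tag{13}$$
Under condition 3B, $\sigma/\tau\to1$ and so $\nu/(1+\ell^2)\to1$. For $0\le a\le1$, define
$$b^{\rm T}K(a)b=\sup_{h\in H}\{2E(hU_b)-(1-a)E(h^2)-a\mathcal E(h)\}.$$
In all these suprema, $E(h^2)$ and $E\operatorname{var}(h|X)$ are interchangeable, because $E(h|X)$ can be subtracted from both $h$ and $\psi$.

*Lemma 2.* Assume conditions 1 and 2, and condition 3A or 3B. Every subsequence has a further subsequence along which $\nu J$ tends to a positive definite matrix $K$, and
$$\sup_\alpha\lim_{N\to\infty}\{2E(h_\alpha U_b)-Q(h_\alpha,\psi_\alpha)/\nu\}=b^{\rm T}Kb.\tag{14}$$
The supremum is over fixed, finitely supported $\alpha$. Under condition 3B, $K=K(a)$ with $a=\lim\ell^2/(1+\ell^2)$.

*Proof.* Under condition 3A, take a subsequence with $W\to W_0$. Then
$$Q/\nu=(W+\sigma^2)^{-1}\big[WE\operatorname{var}(h|X)+E\{(W/w-W)(h-\psi)^2\}\big]=\{1+o(1)\}Q_0$$
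uniformly in $(h,\psi)$, where $Q_0$ has $W_0$ and $1/\omega$ in place of $W$ and $W/w$. When $W_0=0$ this uses the inequality in condition 3A. The form $Q_0$ is continuous on $L^2\times L^2$ and is at least $cE\operatorname{var}(h|X)$. The pairs $(h_\alpha,\psi_\alpha)$ are dense, so both assertions follow.

Under condition 3B, take a subsequence along which $a$ exists. Write
$$\Delta=\{\psi(Y+\tau\varepsilon,X)-h(Y,X)\}/\tau,$$
so that
$$Q(h,\psi)=E\operatorname{var}(h|X)+\ell^2E\{(W/w-W)\Delta^2\}.$$
The weight $W/w-W$ lies between two positive constants. If $a>0$, then $W\to0$ and the weight tends pointwise to $1/\omega(Y,X)$.

*Lower bound.* For fixed $\alpha$, dominated convergence gives $\Delta\to\varepsilon^{\rm T}\nabla h_\alpha+\chi(Y,X)$ in $L^2$, where $\chi=\alpha_2^{\rm T}\Psi$. Thus
$$Q(h_\alpha,\psi_\alpha)/\nu\to(1-a)E\operatorname{var}(h_\alpha|X)+aE\{(\varepsilon^{\rm T}\nabla h_\alpha+\chi)^2/\omega\}.$$
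The infimum of the last expectation over $\chi$ is $\mathcal E(h_\alpha)$. Lemma 1(a) now gives equation (14) with $K=K(a)$. In particular, $\liminf\nu\,b^{\rm T}Jb\ge b^{\rm T}K(a)b$.

*Upper bound.* If $a=0$, use $J\le I_{\rm F}=K(0)$. Suppose that $a>0$. We first show that
$$E\operatorname{var}(h|X)+E(\Delta^2)\le CQ(h,\psi)/\nu.\tag{15}$$
This is immediate for $a<1$. For $a=1$, let $\tilde h(y,x)=\int\psi(y+\tau\varepsilon,x)\kappa(\varepsilon)\,{\rm d}\varepsilon$. Then
$$\tilde h-h=\tau\int\Delta\kappa\,{\rm d}\varepsilon,\qquad\nabla\tilde h=-\int\Delta\nabla\kappa\,{\rm d}\varepsilon.$$
Both integrals have mean square at most $CE(\Delta^2)$. The Poincaré inequality applied to $\tilde h$ therefore gives $E\operatorname{var}(h|X)\le CE(\Delta^2)$, which proves inequality (15).

Let $(h_N,\psi_N)$ attain the supremum (13), with $E(h_N|X)=0$. The supremum is non-negative, so $Q(h_N,\psi_N)/\nu\le2\|h_N\|_2\|U_b\|_2$. By inequality (15), $h_N$ and $\Delta_N$ are bounded in $L^2$. Pass to a subsequence that realizes the upper limit of expression (13) and along which they converge weakly to $h$ and $\Delta$. Identities (12) give
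$$E(\Delta_N\xi_z)=E(\psi_N\xi_z^*)=E(h_N\xi_z^*)+\tau E(\Delta_N\xi_z^*).$$
Hence the limits satisfy the hypothesis of lemma 1(b). Also, $(W/w-W)^{1/2}\Delta_N$ converges weakly to $\omega^{-1/2}\Delta$. By weak lower semicontinuity,
$$\limsup\nu\,b^{\rm T}Jb\le2E(hU_b)-(1-a)E(h^2)-aE(\Delta^2/\omega)\le b^{\rm T}K(a)b.$$
The limit is finite by inequality (15). It is positive for $b\ne0$ because $U_b\ne0$ and $H$ is dense in $L^2$. ∎

### A.1. Proof of theorem 1

The function $b^{\rm T}K(a)b$ is a supremum of affine functions of $a$, so it is convex and lower semicontinuous. It is finite on $[0,1)$, and also at 1 under the Poincaré inequality. It is therefore continuous on the corresponding interval. Since
$$(1+\ell^2)\mathcal I(\ell)=K\{\ell^2/(1+\ell^2)\},$$
lemma 2 gives $J^{-1}\mathcal I(\ell)\to I_p$.

By the Riesz representation theorem, the maximizer $h$ in definition (6) is the unique element of $H$ with
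$$E(U_b\phi)=E(h\phi)+\ell^2E(\nabla h^{\rm T}A\nabla\phi/\omega),\qquad\phi\in H.$$
This is equation (9). Constraint (8) means that $E(U_b\phi)=E(r\phi)+E(v^{\rm T}\nabla\phi)$ for all $\phi\in H$. Taking $\phi=h$ and completing squares gives
$$b^{\rm T}\mathcal I(\ell)b\le E(r^2)+\ell^{-2}E(\omega v^{\rm T}A^{-1}v).$$
Equality holds for the admissible pair $r=h$, $v=\ell^2A\nabla h/\omega$. Multiplying by $N$ proves equation (7). ∎

### A.2. Proof of theorem 2

It suffices to work along a subsequence given by lemma 2. Under $P$, define
$$\Sigma=E\{G(\beta_0)G(\beta_0)^{\rm T}\}/\nu,\qquad D=\begin{pmatrix}E(\Phi U^{\rm T})\\0\end{pmatrix},\qquad B=(\Sigma+\lambda I_{2q})^{-1}D,$$
where $\lambda=m^{-1/5}$.

*Step 1: the population weights.* The vector $\alpha=Bb$ maximizes
$$2E(h_\alpha U_b)-Q(h_\alpha,\psi_\alpha)/\nu-\lambda|\alpha|^2,$$
and the maximum is $b^{\rm T}D^{\rm T}Bb$. By equation (14), its lower limit is at least $b^{\rm T}Kb$. Inserting the pair $\{h_\alpha,E(h_\alpha|V)\}$ in equation (13) gives
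$$b^{\rm T}D^{\rm T}Bb+\lambda|\alpha|^2+\nu^{-1}E\big[(w^{-1}-1)\{E(h_\alpha|V)-\psi_\alpha\}^2\big]\le\nu\,b^{\rm T}Jb\to b^{\rm T}Kb.$$
The last two terms on the left therefore tend to 0. Consequently
$$D^{\rm T}B\to K,\quad B^{\rm T}\Sigma B\to K,\quad|B|=o(m^{1/10}),\quad E\{E(h_\alpha|V)-\psi_\alpha\}^2=o(\nu W).\tag{16}$$

*Step 2: the estimated weights.* The vectors $\Phi$ and $\Psi$ are bounded and Lipschitz, uniformly in $q$. So $|G|\le F=C\{1+(\zeta+\sigma)\delta/W\}$. Under either condition 3A or 3B we have $E(\zeta^4|Y,X)\le C\sigma^4$, whence
$$E(F^2|Y,X)\le C\nu,\qquad E(F^4|Y,X)\le C\nu^2/W.\tag{17}$$
These bounds persist on $\mathcal N(R)$. Suppose that the norm of a random vector has conditional mean at most $t$ given $(Y,X)$. By condition 1 and the definition of $\mathcal N(R)$, its expectation varies by $O(tm^{-1/2})$ over $\mathcal N(R)$.

Chebyshev's inequality and condition 4 now show that $\hat m/m$ and $\hat\sigma/\sigma$ are $1+O_p(m^{-1/2})$, and that
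$$N^{-1}\sum|\hat G_i(\tilde\beta)-G_i(\beta_0)|^2=O_p(\nu/m).$$
Together with bounds (17), this gives $\hat\Sigma/\nu-\Sigma=O_p(m^{-1/2})$ in Frobenius norm. Condition 1 gives $\hat D-D=O_p(m^{-1/2})$. By the resolvent identity,
$$\nu\hat B-B=O_p(\lambda^{-2}m^{-1/2})=o_p(1).\tag{18}$$
In particular, $\nu\hat J\to K$ in probability.

*Step 3: the estimating function.* Let $\bar G=N^{-1}\sum G_i(\beta_N)$. It has mean 0, and $(N/\nu)^{1/2}\bar G=O_p(1)$. By results (16) and (17), the covariance of $(N/\nu)^{1/2}B^{\rm T}\bar G$ is $K+o(1)$. The sum of the fourth moments of its summands is $O(|B|^4/m)=o(1)$. Lyapunov's theorem gives
$$(N/\nu)^{1/2}B^{\rm T}\bar G\xrightarrow{\rm d}N(0,K).$$

Let $\Lambda$ have blocks $\Phi(Y,X)-\Phi(\hat Y,X)$ and $-\sigma\Psi$, so that $\alpha^{\rm T}\Lambda=h_\alpha-\psi_\alpha$. Replacing $w$ by $\hat w$ adds to $\bar G$ the term
$$\frac1N\sum_i\Big(\frac{w_i}{\hat w_i}-1\Big)\frac{\delta_i}{w_i}\Lambda_i=E(\Lambda\rho^{\rm T})\vartheta+O_p(\sigma/m).$$
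Since $(N/\nu)^{1/2}\le m^{1/2}/\sigma$, this term is $O_p\{(\nu/N)^{1/2}\}$. The last part of result (16) gives $B^{\rm T}E(\Lambda\rho^{\rm T})=o\{(\nu W)^{1/2}\}$. So the product of the term with $B^{\rm T}$ is $o_p\{(\nu/N)^{1/2}\}$.

Replacing $\sigma$ by $\hat\sigma$ multiplies the second block by $1+O_p(m^{-1/2})$, which is also negligible after multiplication by $B^{\rm T}$. With result (18), the function $T(\beta)=\nu\hat B^{\rm T}N^{-1}\sum\hat G_i(\beta)$ therefore satisfies
$$(N/\nu)^{1/2}T(\beta_N)\xrightarrow{\rm d}N(0,K).$$

*Step 4: the root.* Uniformly on $|\beta-\tilde\beta|\le\hat m^{-1/3}$, the derivative of $T$ is
$$-K+o_p(1)+O_p(m^{1/10-1/3})=-K+o_p(1).$$
Also, $T(\beta_N)$ and $\tilde\beta-\beta_N$ are $O_p(m^{-1/2})$. With probability tending to 1, the map $\beta\mapsto\beta+K^{-1}T(\beta)$ is thus a contraction of this ball into itself. Equation (5) then has a unique root there, and
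$$\hat\beta-\beta_N=\{K+o_p(1)\}^{-1}T(\beta_N).$$
As $\nu J\to K$, the theorem follows. ∎

### A.3. Proof of theorem 3

Let $\gamma\ne0$ and $b=\mathcal I(\ell_0)^{-1}\gamma$. Suppose first that $\ell_0>0$. For $z\in\mathcal Z$, put
$$i_z=E\{U_b+E(\xi_z^*|Y,X)\}^2+\ell_0^{-2}E(\omega\xi_z^2).$$
The infimum of $i_z$ is a squared distance from a linear subspace of a Hilbert space. By the projection theorem it equals the supremum of
$$2E(hU_b)-E(h^2)-\ell_0^2E(\Delta^2/\omega)$$
over the pairs $(h,\Delta)$ that satisfy the hypothesis of lemma 1(b). That lemma gives
$$\inf_zi_z\le b^{\rm T}\mathcal I(\ell_0)b.\tag{19}$$

Fix $z$. Consider the laws, indexed by real $t$, with parameter $\beta_0+tbN^{-1/2}$ and error density
$$e\{1+t\xi_z/(\tau N^{1/2})\}.$$
By identities (12), and since $\tau N^{1/2}=\ell m^{1/2}\to\infty$, these are probability laws for large $N$. For bounded $t$ they lie in some $\mathcal N(R)$.

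By condition 1 and identities (12), the likelihood ratio of one observation is $1+N^{-1/2}\{ts_N+o(1)\}$, with the remainder measured in $L^2(P)$ and
$$s_N=\delta(U_b+\xi_z/\tau)+(1-\delta)E(U_b+\xi_z^*|V).$$
The product of the two perturbations belongs to the remainder because $\xi_z/(\tau N^{1/2})\to0$ uniformly.

To find the variance of $s_N$, we use the fact that, for any $\varphi(Y,\varepsilon,X)\in L^2$,
$$E\{E(\varphi|V)^2\}\to E\{E(\varphi|Y,X)^2\}.\tag{20}$$
It is enough to prove this for bounded $\varphi$. The left-hand side is $\int n_\tau^2/p_\tau$, where
$$n_\tau(s,x)=\int(\varphi fe)(s-\tau\varepsilon,\varepsilon,x)\,{\rm d}\varepsilon$$
and $p_\tau$ is the same integral with $\varphi=1$. Both converge in $L^1({\rm d}s\,{\rm d}\mu)$ to their values at $\tau=0$, by continuity of translation. The function $n^2/p$ is Lipschitz on $\{|n|\le Cp\}$, so result (20) follows.

Since $W/\tau^2\to\ell_0^{-2}$ and $W\to0$, we obtain $E(s_N^2)\to i_z$. This limit is positive, because $s_N$ is a score in direction $b$ and so $E(s_N^2)\ge b^{\rm T}Jb$. The term $\delta\xi_z/\tau$ is uniformly $o(N^{1/2})$ with bounded variance, and the other terms of $s_N$ are uniformly square integrable. Lindeberg's condition therefore holds, and the family is locally asymptotically normal with information $i_z$.

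The local asymptotic minimax theorem (Hájek, 1972) states that, in such a family, the limiting maximum risk for estimating $t\gamma^{\rm T}b$ is at least the expected loss of an $N\{0,(\gamma^{\rm T}b)^2/i_z\}$ variable. Now use inequality (19) and
$$\gamma^{\rm T}b=b^{\rm T}\mathcal I(\ell_0)b=\gamma^{\rm T}\mathcal I(\ell_0)^{-1}\gamma.$$

If $\ell_0=0$, take $z=0$. Then $E(s_N^2)\to b^{\rm T}I_{\rm F}b$ by result (20), and the same argument applies. Equality for $\gamma^{\rm T}\hat\beta$ follows from theorems 1 and 2. ∎

### A.4. Proof of theorem 4

Write equation (3) with $E(h^2)$ and $w^{-1}-1=n/m$. For fixed $\psi$, the maximizing $h$ is $\{mU_b+nE(\psi|Y,X)\}/(m+n)$. Substituting it and putting $\varphi=n\psi$ gives
$$b^{\rm T}\Gamma(S;n)b=\sup_{\varphi(S,X)}\big[2E(\varphi U_b)-E\{\operatorname{var}(\varphi|Y,X)\}/m-E(\varphi^2)/n\big].\tag{21}$$

For part (a), take $\varphi=\varphi_1(S_1,X)+\varphi_2(S_2,X)$. The linear terms add, and so do the conditional variances. The result follows from
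$$\frac{(\varphi_1+\varphi_2)^2}{n_1+n_2}\le\frac{\varphi_1^2}{n_1}+\frac{\varphi_2^2}{n_2}.$$

For part (b), rescale $\varphi$ by $k$ and write $h=E(\varphi|Y,X)$. Equation (21) becomes
$$k^{-1}b^{\rm T}\Gamma(S_1,\ldots,S_k;kn)b=\sup_\varphi\Big[2E(hU_b)-\frac{E(h^2)}n-\Big(\frac km+\frac1n\Big)E\operatorname{var}(\varphi|Y,X)\Big].$$
Symmetrizing $\varphi$ cannot reduce the objective, so we may take it to be symmetric.

Given a symmetric kernel of degree $j$, let $\varphi_k$ be its $U$-statistic on $k\ge j$ readings. Its conditional mean $h$ does not depend on $k$. By Hoeffding (1948), theorem 5.2, applied given $(Y,X)$, the quantity $k\operatorname{var}(\varphi_k|Y,X)$ decreases to $\|\nabla h\|^2$. The objective at $\varphi_k$ therefore increases with $k$ to the objective in expression (11). This proves monotonicity, and exchanging the suprema over $k$ and over kernels gives the limit. ∎
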